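# Bandit Identification of an Arbitrary Query: the Fixed Budget Setting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fixed-budget pure exploration when the agent must evaluate an arbitrary function of $K$ unknown arms. Error bounds of the form $\exp(-T/(H\log K))$ are known for best arm identification, Pareto set identification and several other tasks, each with its own notion of gap and its own analysis. We prove that every task admits such a bound. The gap of an arm is the radius of the largest neighborhood of the instance on which the answer does not depend on that arm. A single elimination algorithm attains the corresponding rate, with no assumption on the query. In linear bandits we eliminate subspaces, which replaces the number of relevant arms by the local rank of the query and $\log K$ by the logarithm of the dimension. For the Pareto set our gap is equivalent to the usual one, and we prove a local lower bound that matches up to $\log K$ around every instance. The guarantees extend to approximate answers and to tasks with several correct answers.

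## 1 INTRODUCTION

In fixed-budget pure exploration, an agent draws $T$ samples, one at a time, from $K$ unknown distributions called arms, and then answers a question about them. When the question is which arm has the largest mean, Successive Rejects (Audibert et al., 2010) and Sequential Halving (Karnin et al., 2013) err with probability about $\exp(-T/(H_2\log K))$. Here $H_2=\max_i i\Delta_{(i)}^{-2}$ is built from the sorted gaps. These algorithms need no knowledge of the instance, and the factor $\log K$ is unavoidable (Carpentier and Locatelli, 2016).

Rates of this form have since been obtained for the top $m$ arms (Bubeck et al., 2013), combinatorial optimization (Chen et al., 2014; Gabillon et al., 2016) and game trees of depth two (Li et al., 2026). Each required a new gap and a new proof. Kone et al. (2024) noticed that earlier elimination rules can be read as discarding the arms with the largest empirical gaps. They made this principle, called Empirical Gap Elimination (EGE), work for Pareto Set Identification (PSI), using the geometry of the Pareto set and a particular tie-breaking rule.

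This leaves open which tasks admit such an algorithm, and where the gap comes from. In the fixed-confidence setting, one formula gives the asymptotic complexity of essentially every task with a unique answer (Garivier and Kaufmann, 2016). The natural analogue for a fixed budget is the rate of the best static allocation, but on some tasks every algorithm misses that rate by a factor $K$ (Degenne, 2023).

We show that gap elimination works for every task. Call an arm *pivotal* at an instance if changing that arm alone changes the answer. We define its gap as the distance one must travel to observe such a change. Our algorithm discards the arms with the largest empirical gaps, and its error probability decays as $\exp(-T/(H\log K))$, where $H$ is the analogue of $H_2$ for these gaps (Theorem 1). The query need not be monotone, convex, symmetric or defined by an optimization problem, and it need not concern the means.

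We then prove a version for linear bandits which discards directions instead of arms (Theorem 2). It can gain a factor $K$ even when the arms are unstructured. For Pareto-type queries we give a lower bound around every instance (Theorem 3). In Section 5 we treat tasks with several correct answers, and improve the complexity term of Kone et al. (2024) for finding $k$ Pareto optimal arms by an unbounded factor.

**Related work.** The closest notion to our gap is the consistent optimality radius of Huang et al. (2018), the distance to an instance at which the $i$-th coordinate of an optimal decision changes. They use it in the fixed-confidence setting to maximize a separable reward. Like ours, their proof replaces irrelevant coordinates by their true values. Their radius requires one answer coordinate per arm, and its analogue for PSI does not give a valid fixed-budget bound (Remark 1). Our complexity also resembles the disagreement coefficient of active learning (Hanneke, 2007), a point of view that Cao and Krishnamurthy (2019) applied to combinatorial bandits.

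Two generic tools exist for a fixed budget. Komiyama et al. (2022, 2025) take a complexity measure for best arm identification as input and optimize the asymptotic worst-case ratio to it. Balagopalan et al. (2026) take a fixed-confidence algorithm that stops within $A\log(1/\delta)+C$ samples with high probability, and obtain an error of order $\exp(-T/(A\log T))$. Neither supplies the complexity of a new task. In linear bandits, Yang and Tan (2022) and Kone et al. (2025) treat the best arm and the Pareto set by eliminating arms.

## 2 SETTING

Each arm $i\in[K]$ produces i.i.d. samples, independently of the other arms, and has an unknown parameter $\theta_i$ in a metric space $(X_i,d_i)$. We assume an estimator $\widehat\theta_{i,n}\in X_i$, computed from the first $n$ samples, such that for some $C_0\ge1$ and $\sigma>0$,

$$
\mathbb P\big(d_i(\widehat\theta_{i,n},\theta_i)>u\big)\le C_0\exp\Big(-\frac{nu^2}{2\sigma^2}\Big)\qquad\text{for all } n\ge1,\ u\ge0. \tag{1}
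$$

The main example is an arm in $\mathbb R^D$ with mean $\theta_i$ and $\sigma$-subgaussian marginals. Then $d_i$ is the sup-norm distance and $C_0=2D$.

Let $X=\prod_iX_i$ and fix $q\in\{2,\infty\}$. We write $d(x,y)$ for the $\ell_q$ norm of $(d_i(x_i,y_i))_{i\in[K]}$, and $B(x,\rho)$ for the open ball. Unless stated otherwise, $q=\infty$.

A *query* is any map $Q$ defined on $X$. The agent knows $Q$, draws at most $T$ samples adaptively, and must guess $Q(\theta)$. We assume throughout that the choices made by the algorithms are measurable.

**Definition 1.** A *pivot* for arm $i$ is a pair $y,y'\in X$ that differ only in coordinate $i$ and satisfy $Q(y)\ne Q(y')$. The *pivotal gap* of arm $i$ at $x$ is

$$
G_i(x):=\inf\big\{d(x,y)\vee d(x,y') : (y,y')\text{ is a pivot for } i\big\}.
$$

An arm without pivots has no effect on $Q$, so we assume that every arm has one. We write $G_i=G_i(\theta)$ and sort these gaps as $G_{(1)}\le\dots\le G_{(K)}$. Changing the coordinates one at a time shows that $Q$ is constant on $B(\theta,G_{(1)})$. Any larger ball contains a pivot, so $G_{(1)}$ is the distance from $\theta$ to the instances with another answer.

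The pivotal gap is the largest Lipschitz notion of gap, in the following sense.

**Proposition 1.** *Suppose that the $X_j$ are normed spaces. Consider the $1$-Lipschitz functions $f:X\to[0,\infty)$ such that, at every $x$, moving coordinate $i$ alone by less than $f(x)$ leaves $Q$ unchanged. Then $G_i$ is the pointwise largest of them.*

The number of arms on which $Q$ depends in $B(\theta,\rho)$ is $N(\theta,\rho):=|\{i:G_i<\rho\}|$. For a tolerance $\varepsilon>0$, our complexity term is

$$
H(\theta,\varepsilon):=\sup_{\rho\ge\varepsilon}\frac{N(\theta,\rho)}{\rho^2}=\max_{i\in[K]}\frac{i}{(G_{(i)}\vee\varepsilon)^2}.
$$

When $G_{(1)}>0$, we put $H(\theta):=H(\theta,G_{(1)})=\max_i iG_{(i)}^{-2}$.

Our algorithms return an estimate of $\theta$. It may be far from $\theta$, and we only ask that it be accurate as far as $Q$ is concerned.

**Definition 2.** A point $x$ is *$\varepsilon$-faithful* if

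$$
Q(\theta)\in Q\big(B(x,\varepsilon/2)\big)\subseteq Q\big(B(\theta,\varepsilon)\big).
$$

In that case $Q(x)$ is the correct answer for some instance within $\varepsilon$ of $\theta$. In particular, $Q(x)=Q(\theta)$ if $Q$ is constant on $B(\theta,\varepsilon)$.

**The Pareto set.** For $\theta_1,\dots,\theta_K\in\mathbb R^D$, let $M(i,j):=\max_{c\le D}(\theta_i^c-\theta_j^c)$ and $g_i:=\min_{j\ne i}M(i,j)$. Arm $j$ dominates arm $i$ when $M(i,j)<0$, and the PSI query is $\mathcal S^\star(\theta):=\{i:g_i\ge0\}$. The gaps of Auer et al. (2016), in the form given by Lemma 1 of Kone et al. (2024), are

$$
\Delta_i=\begin{cases}-g_i&\text{if } g_i<0,\\[2pt] g_i\wedge\min_{j\ne i}\big[M(j,i)^++(-g_j)^+\big]&\text{if } g_i\ge0.\end{cases}
$$

## 3 ALGORITHMS

### 3.1 Pivotal Gap Elimination

A schedule consists of integers $K=\lambda_1>\dots>\lambda_R>\lambda_{R+1}=0$ and $1\le n_1\le\dots\le n_R$ with $\sum_r(\lambda_r-\lambda_{r+1})n_r\le T$. The gaps may be computed approximately: the algorithm uses any functions $\widehat G_i$ with $G_i(x)\le\widehat G_i(x)\le\alpha G_i(x)$ for all $x$, where $\alpha\ge1$.

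> **Algorithm 1: Pivotal Gap Elimination (PGE)**
>
> Set $A_1=[K]$. For $r=1,\dots,R$:
> 1. Sample each $i\in A_r$ until it has $n_r$ samples, and set $x_i\leftarrow\widehat\theta_{i,n_r}$. Leave the other coordinates of $x$ unchanged.
> 2. Let $A_{r+1}$ consist of $\lambda_{r+1}$ arms of $A_r$ with the smallest $\widehat G_i(x)$. Break ties arbitrarily.
>
> Return $\widehat x=x$ and the answer $Q(\widehat x)$.

EGE computes gaps among the active arms and classifies each arm when it leaves. PGE keeps the last estimate of every discarded arm, computes gaps on the whole vector, and decides only at the end. For PSI it can use the known formula, with $\widehat G_i=\Delta_i/2$ and $\alpha=2$, by the next lemma.

**Lemma 1.** *For the PSI query, $\Delta_i/4\le G_i\le\Delta_i/2$ for every instance and every arm.*

### 3.2 Particular Instances

We use the two classical schedules. Let $\ell_K:=\sum_{i\le K}1/i$.

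- **PGE-SR**, for $T>K$: $R=K$, $\lambda_r=K+1-r$ and $n_r=\lceil (T-K)/(\ell_K\lambda_r)\rceil$.
- **PGE-SH**, for $T\ge RK$: $R=\lfloor\log_2K\rfloor+1$, $\lambda_r=\lfloor K/2^{r-1}\rfloor$ and $n_r=\lfloor T/(R\lambda_r)\rfloor$.

### 3.3 Eliminating Subspaces

Suppose now that the arms have known features $a_1,\dots,a_K$ spanning $\mathbb R^h$. The parameter is $\theta\in\mathbb R^{h\times D}$, and arm $i$ has mean $\theta^\top a_i$ and $\sigma$-subgaussian marginals. Balls and faithfulness refer to the norm $\|y\|:=\max_i\|y^\top a_i\|_\infty$. The query is any nonconstant map on $\mathbb R^{h\times D}$. Taking the canonical basis as features gives back the unstructured model.

**Definition 3.** For $\rho\in[0,\infty]$, let $L(x,\rho)$ be the set of $u\in\mathbb R^h$ such that $Q(y)=Q(y')$ whenever $y,y'\in B(x,\rho)$ and $y'-y=uc^\top$ for some $c\in\mathbb R^D$.

For a subspace $L\subseteq\mathbb R^h$, write $y\equiv y'\pmod L$ if all columns of $y-y'$ lie in $L$. Let $d_L(y,y'):=\min\{\|y-y''\|:y''\equiv y'\pmod L\}$. This is a pseudo-metric, and it decreases as $L$ grows.

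**Lemma 2.** *$L(x,\rho)$ is a subspace. Any two points of $B(x,\rho)$ that are congruent modulo $L(x,\rho)$ have the same answer.*

The *local rank* $N_{\rm lin}(x,\rho):=h-\dim L(x,\rho)$ is therefore the number of feature directions on which the answer depends in the ball. We set

$$
H_{\rm lin}(\theta,\varepsilon):=\sup_{\rho\ge\varepsilon}\frac{N_{\rm lin}(\theta,\rho)}{\rho^2}.
$$

The cost of estimating $\theta$ modulo a subspace is proportional to its codimension. This follows from a regularized form of the equivalence theorem for $D_s$-optimal designs (Kiefer, 1961).

**Lemma 3.** *Let $L$ have codimension $n\ge1$, and let $m\ge h^2+h+2$. There is a fixed allocation of at most $m$ samples, and an estimator $z$, such that for all $\theta$ and $u\ge0$,*

$$
\mathbb P\big(d_L(z,\theta)>u\big)\le2KD\exp\Big(-\frac{mu^2}{8\sigma^2n}\Big).
$$

> **Algorithm 2: Pivotal Subspace Elimination (PSE)**
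>
> Set $R=\lfloor\log_4h\rfloor+1$, $m=\lfloor T/R\rfloor$, $x_0=0$ and $L_1=\{0\}$. For $r=1,\dots,R$:
> 1. Obtain $z_r$ from Lemma 3 applied to $L_r$, with fresh samples. If $L_r=\mathbb R^h$, set $z_r=x_{r-1}$.
> 2. Let $x_r$ be a point nearest to $x_{r-1}$ among those congruent to $z_r$ modulo $L_r$.
> 3. Let $\rho_r=\sup\{\rho\ge0:N_{\rm lin}(x_r,\rho)\le h/4^r\}$ and $L_{r+1}=L_r+L(x_r,\rho_r)$.
>
> Return $\widehat x=x_R$ and the answer $Q(\widehat x)$.

## 4 THEORETICAL GUARANTEES

For a schedule and a tolerance $\varepsilon>0$, define

$$
\widetilde T:=\min_{r\in[R]}\,n_r\big(G_{(\lambda_{r+1}+1)}\vee\varepsilon\big)^2 .
$$

**Theorem 1.** *Under (1), for every query, every instance and every $\varepsilon>0$, the output of PGE satisfies*

$$
\mathbb P(\widehat x\text{ is not }\varepsilon\text{-faithful})\le
\begin{cases}
C_0KR\,\exp\big(-\widetilde T/(92\alpha^2\sigma^2)\big)&\text{if } q=\infty,\\[3pt]
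(4C_0R)^{K/2}\exp\big(-\widetilde T/(183\alpha^2\sigma^2)\big)&\text{if } q=2.
\end{cases}
$$

The algorithm uses neither $\varepsilon$, $\sigma$ nor $C_0$.

**Corollary 1.** *We have $\widetilde T\ge(T-K)/(\ell_KH(\theta,\varepsilon))$ for PGE-SR and $\widetilde T\ge T/(4RH(\theta,\varepsilon))$ for PGE-SH. In particular, if $q=\infty$ and $G_{(1)}>0$, then PGE-SR satisfies*

$$
\mathbb P\big(Q(\widehat x)\ne Q(\theta)\big)\le C_0K^2\exp\Big(-\frac{T-K}{92\alpha^2\sigma^2\,\ell_K\,H(\theta)}\Big).
$$

By Lemma 1, this contains the guarantees of Kone et al. (2024) for PSI, with a worse constant. Since best arm identification is the case $D=1$, the lower bound of Carpentier and Locatelli (2016) shows that no bound valid for all queries can dispense with the factor $\ell_K$.

Restarting PGE-SR with budgets $2K,4K,8K,\dots$, as Zhao et al. (2023) do for Sequential Halving, gives an anytime algorithm. At any time $t\ge2K$, the last completed run has $T-K\ge t/8$.

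Taking $q=2$ costs a larger prefactor, but it can only enlarge the gaps. This helps when changing the answer requires moving many arms together.

**Theorem 2.** *In the linear model, let $R=\lfloor\log_4h\rfloor+1$ and $T\ge R(h^2+h+2)$. For every query, every instance and every $\varepsilon>0$, the output of PSE satisfies*

$$
\mathbb P(\widehat x\text{ is not }\varepsilon\text{-faithful})\le2KDR\,\exp\Big(-\frac{\lfloor T/R\rfloor}{4608\,\sigma^2H_{\rm lin}(\theta,\varepsilon)}\Big).
$$

To compare the two theorems, suppose that $Q$ is a query on the $K$ mean vectors, with pivotal gaps $G_i$. A direction orthogonal to $\{a_i:G_i<\rho\}$ only moves arms that have no pivot in the ball of radius $\rho$, so it belongs to $L(\theta,\rho)$. Hence $N_{\rm lin}\le h\wedge N$, and

$$
H_{\rm lin}(\theta,\varepsilon)\le\max_{i\le h}\,i\,(G_{(i)}\vee\varepsilon)^{-2}.
$$

With Lemma 1, this recovers the rates of Yang and Tan (2022) and Kone et al. (2025).

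The inequality can be far from tight. For $K$ unstructured scalar arms, let $Q$ indicate whether $S=\sum_i\theta_i$ is positive. All gaps equal $|S|/K$ and the local rank is at most one. At $\varepsilon=|S|/K$ we get $H=K^3/S^2$ and $H_{\rm lin}=K^2/S^2$.

### 4.1 Lower Bound

Let $K\ge2$. Let $\varphi:\mathbb R^D\to\mathbb R$ be subadditive and $1$-Lipschitz for the sup-norm, with $\varphi(u+t\mathbf 1)=\varphi(u)+t$ for all real $t$. Put $M(i,j)=\varphi(\theta_i-\theta_j)$ and $g_i=\min_{j\neq i}M(i,j)$. We call $Q(\theta)=\{i:g_i\ge0\}$ a *dominance query*.

The choice $\varphi(u)=\max_cu^c$ gives PSI. Adding a positive constant to $\varphi$ gives the set of all nearly Pareto optimal arms. Taking $\varphi(u)=\max_w\langle w,u\rangle$ over a compact set of probability vectors gives a preference cone.

For the lower bound, arm $i$ returns $\theta_i+\sigma Z\mathbf 1$ with $Z\sim\mathcal N(0,1)$. Its marginals are $\sigma$-subgaussian.

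**Theorem 3.** *Fix a dominance query, any instance $\theta$ and any $\varepsilon>0$. There is $\rho\ge\varepsilon$ such that, for every budget $T$ and every algorithm with output $\widehat S$, some instance $\theta'$ satisfies $d(\theta',\theta)\le12\rho$, $H(\theta',\rho)\le169H(\theta,\varepsilon)$ and*

$$
\mathbb P_{\theta'}\big(\widehat S\notin Q(B(\theta',\rho))\big)\ge\frac14\exp\Big(-\frac{144\,T}{\sigma^2H(\theta,\varepsilon)}\Big).
$$

For PGE-SR, Corollary 1 bounds the same probability from above with an exponent of order $(T-K)/(\sigma^2\ell_KH(\theta,\varepsilon))$. Thus $H(\theta,\varepsilon)$ is the local minimax complexity at tolerance $\rho$, up to $\log K$, around every instance. The lower bound of Kone et al. (2024) concerns exact identification, but only on classes of well-separated instances.

**Remark 1.** One might hope to use $|g_i|$, which measures how far arm $i$ is from changing its own label. This fails for PSI with three objectives. Let $0<\zeta\le\frac14\wedge K^{-1/2}$, $\theta_K=0$, and $\theta_i=(-\zeta,i,K-i)$ for $i<K$. Arm $K$ is Pareto optimal, and adding $2\zeta\mathbf 1$ to any one of the other arms makes it dominated. All $K$ of these instances have $\sum_jg_j^{-2}\le5\zeta^{-2}$. Yet on the first one, some arm $i<K$ receives at most $T/(K-1)$ samples on average. By inequality (4) in Appendix C, every algorithm therefore errs on one of them with probability at least $\frac14\exp(-2T\zeta^2/((K-1)\sigma^2))$.

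### 4.2 Sketch of proof of Theorem 1

The estimates of arms discarded early can have errors much larger than the gaps being compared later. Lipschitz continuity of the gaps is therefore not enough. We show that these large errors have no effect on the answer.

For $z\in X$ and $t\ge0$, let $z^{[t]}$ be obtained from $z$ by resetting $z_j$ to $\theta_j$ for every $j$ with $G_j>t$.

**Lemma 4.** *If $d(z^{[s]},\theta)<s$ for all $s>t$, then $Q(z)=Q(z^{[t]})$.*

For $\gamma>0$, call $x$ *$\gamma$-accurate* if $d(x^{[s]},\theta)\le s/3$ for all $s\ge\gamma$. When $q=\infty$, this says that each arm $j$ has error at most $(G_j\vee\gamma)/3$. Lemma 4 lets us transport pivots between $x$ and $\theta$, which gives the following.

**Lemma 5.** *If $x$ is $\gamma$-accurate, then $x$ is $\gamma$-faithful and, for every arm $i$,*

$$
G_i(\theta)\le\gamma\vee\tfrac32G_i(x)\qquad\text{and}\qquad G_i(x)\le\gamma\vee\tfrac32G_i(\theta).
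$$

The proof is then an induction on the rounds. An accurate estimate causes only arms with large true gaps to be discarded. Their errors are small compared with their gaps, so the next estimate is accurate too. Complete proofs are in the appendices.

## 5 RELAXING THE QUERY

Many tasks have several correct answers. Let the answers form a finite set, and suppose that $Q(y)$ determines which of them are acceptable at $y$. This covers every such task, since $Q(y)$ may be the set of acceptable answers itself. Define the margins

$$
\omega_b(x):=\inf\{d(x,y):b\text{ is not acceptable at }y\},\qquad\omega(x):=\max_b\omega_b(x).
$$

**Corollary 2.** *Run PGE or PSE and recommend $\widehat b\in\arg\max_b\omega_b(\widehat x)$. For every $0<\varepsilon\le\omega(\theta)$, the probability that $\widehat b$ is not acceptable at $\theta$ obeys the bound of Theorem 1 or Theorem 2, respectively.*

*Proof.* Suppose that $\widehat x$ is $\varepsilon$-faithful. Some answer is acceptable throughout $B(\theta,\varepsilon)$, hence throughout $B(\widehat x,\varepsilon/2)$. So $\omega_{\widehat b}(\widehat x)\ge\varepsilon/2$, and $\widehat b$ is acceptable throughout $B(\widehat x,\varepsilon/2)$. That ball contains a point $y$ with $Q(y)=Q(\theta)$. ∎

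Consider PSI-$k$, which asks for $k$ Pareto optimal arms, or for all of them if there are fewer. Let $g_{[k]}$ be the $k$-th largest of the $g_i$, and suppose that it is positive. Each $g_i$ is $2$-Lipschitz in $\theta$, so $\omega(\theta)\ge g_{[k]}/2$. By Lemma 1, PGE-SR with $\alpha=2$ errs with probability at most

$$
2DK^2\exp\Big(-\frac{T-K}{5888\,\sigma^2\ell_K\,H^{[k]}}\Big),\qquad H^{[k]}:=\max_i\frac{i}{(\Delta_{(i)}\vee g_{[k]})^2}.
$$

The sampling rule does not depend on $k$.

Truncating all the gaps in this way was known to be possible in the fixed-confidence setting (Kone et al., 2023). The fixed-budget complexity $H_2^{(k)}$ of Kone et al. (2024) truncates only the gaps of optimal arms, and at a level no larger than $g_{[k]}$. Hence $H^{[k]}\le H_2^{(k)}$, and the ratio is unbounded. For the means $(1,0)$, $(0,1)$ and $(-\zeta,1-\zeta)$ with $0<\zeta<1$, we have $H^{[1]}\le3$ and $H_2^{(1)}\ge\zeta^{-2}$.

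## 6 CASE STUDIES

To apply Theorem 1 to a new task, it suffices to check (1) and to compute the gaps up to a constant factor.

**Game trees of any depth.** The arms are the leaves of a minimax tree whose root is a max node with at least two children. The query is the set of optimal first moves. For a leaf $i$, let $\delta_i$ be the larger of two numbers: the range of the minimax values along the path from the root to $i$, and the difference between the values of the two best first moves. Similar quantities appear in fixed-confidence analyses (Huang et al., 2017; Kaufmann and Koolen, 2017).

**Lemma 6.** *For this query, $\delta_i/2\le G_i\le2\delta_i$.*

So PGE can run with $\widehat G_i=2\delta_i$ and $\alpha=4$, and the gaps take linear time to compute. If $\widehat x$ is $(\varepsilon/2)$-faithful, every move in $Q(\widehat x)$ is $\varepsilon$-optimal. The resulting complexity is at most $4\max_i i(\delta_{(i)}\vee\varepsilon)^{-2}$, for all $\varepsilon$ at once. Li et al. (2026) obtain this rate at depth two, using a dedicated rule for removing subtrees.

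**Binary objectives.** Kone et al. (2024) suggest looking for variance-aware gaps. For Bernoulli marginals, parametrize each mean $p$ by $\psi(p)=\arcsin\sqrt p$. This leaves the Pareto set unchanged. Jensen's inequality gives

$$
\mathrm{kl}(p',p)\ge-2\log\cos\big(\psi(p')-\psi(p)\big)\ge\big(\psi(p')-\psi(p)\big)^2 .
$$

By the Chernoff bound, (1) holds with $C_0=2D$ and $\sigma^2=1/2$. A small difference $\Delta$ between two means near $p$ now counts as about $\Delta/(2\sqrt{p(1-p)})$.

**Queries on whole distributions.** Let $\theta_i$ be the distribution function of a real-valued arm, with the Kolmogorov distance. Then (1) holds with $C_0=2$ and $\sigma^2=1/4$ (Massart, 1990). Theorem 1 thus applies, without moment assumptions, to questions about quantiles or about any other function of the $K$ distributions.

## 7 CONCLUSION

Every identification task has a canonical notion of gap, and eliminating arms by their empirical gaps attains the rate of Successive Rejects with respect to it. In linear models the same holds for the local rank of the query.

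We proved that this rate is locally optimal, up to $\log K$, for dominance queries. We do not claim optimality for every query: a ball may contain pivots for many arms that are never pivotal at the same instance. The guarantees are also statistical. The gaps are easy to compute for Pareto sets and game trees, but computing gaps or local ranks may be hard for other queries. We have not optimized the constants.

## References

Audibert, J.-Y., Bubeck, S., and Munos, R. (2010). Best arm identification in multi-armed bandits. *COLT*.

Auer, P., Chiang, C.-K., Ortner, R., and Drugan, M. (2016). Pareto front identification from stochastic bandit feedback. *AISTATS*.

Balagopalan, K., Li, Y., Zhao, Y., Nguyen, T., Daitche, A., Nassif, H., and Jun, K.-S. (2026). Fixed budget is no harder than fixed confidence in best-arm identification up to logarithmic factors. arXiv:2602.03972.

Bubeck, S., Wang, T., and Viswanathan, N. (2013). Multiple identifications in multi-armed bandits. *ICML*.

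Cao, T. and Krishnamurthy, A. (2019). Disagreement-based combinatorial pure exploration: sample complexity bounds and an efficient algorithm. *COLT*.

Carpentier, A. and Locatelli, A. (2016). Tight (lower) bounds for the fixed budget best arm identification bandit problem. *COLT*.

Chen, S., Lin, T., King, I., Lyu, M., and Chen, W. (2014). Combinatorial pure exploration of multi-armed bandits. *NeurIPS*.

Chvátal, V. and Lovász, L. (1974). Every directed graph has a semi-kernel. *Hypergraph Seminar*, Lecture Notes in Mathematics 411.

Degenne, R. (2023). On the existence of a complexity in fixed budget bandit identification. *COLT*.

Gabillon, V., Lazaric, A., Ghavamzadeh, M., Ortner, R., and Bartlett, P. (2016). Improved learning complexity in combinatorial pure exploration bandits. *AISTATS*.

Garivier, A. and Kaufmann, E. (2016). Optimal best arm identification with fixed confidence. *COLT*.

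Hanneke, S. (2007). A bound on the label complexity of agnostic active learning. *ICML*.

Huang, R., Ajallooeian, M., Szepesvári, C., and Müller, M. (2017). Structured best arm identification with fixed confidence. *ALT*.

Huang, W., Ok, J., Li, L., and Chen, W. (2018). Combinatorial pure exploration with continuous and separable reward functions and its applications. *IJCAI*.

Karnin, Z., Koren, T., and Somekh, O. (2013). Almost optimal exploration in multi-armed bandits. *ICML*.

Kaufmann, E. and Koolen, W. (2017). Monte-Carlo tree search by best arm identification. *NeurIPS*.

Kiefer, J. (1961). Optimum designs in regression problems, II. *Annals of Mathematical Statistics*, 32.

Komiyama, J., Jang, K., and Honda, J. (2025). Rate-optimal design for anytime best arm identification. arXiv:2510.23199.

Komiyama, J., Tsuchiya, T., and Honda, J. (2022). Minimax optimal algorithms for fixed-budget best arm identification. *NeurIPS*.

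Kone, C., Kaufmann, E., and Richert, L. (2023). Adaptive algorithms for relaxed Pareto set identification. *NeurIPS*.

Kone, C., Kaufmann, E., and Richert, L. (2024). Bandit Pareto set identification: the fixed budget setting. *AISTATS*. arXiv:2311.03992.

Kone, C., Kaufmann, E., and Richert, L. (2025). Bandit Pareto set identification in a multi-output linear model. arXiv:2507.04255.

Lattimore, T. and Szepesvári, C. (2020). *Bandit Algorithms*. Cambridge University Press.

Li, Y., Nguyen, T., and Jun, K.-S. (2026). $\varepsilon$-good action identification in fixed-budget Monte Carlo tree search. arXiv:2605.11324.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18.

Yang, J. and Tan, V. (2022). Minimax optimal fixed-budget best arm identification in linear bandits. *NeurIPS*.

Zhao, Y., Stephens, C., Szepesvári, C., and Jun, K.-S. (2023). Revisiting simple regret: fast rates for returning a good arm. *ICML*.

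## A ANALYSIS OF PIVOTAL GAP ELIMINATION

We say that a pivot is *within $\rho$* of a point if both of its elements are at distance at most $\rho$ from that point. Since $\ell_q$ norms are monotone, $d(z^{[s]},x^{[s]})\le d(z,x)$ for all $z,x,s$.

### A.1 Proof of Lemma 4

Reset the coordinates $j$ with $G_j>t$ one at a time, in nonincreasing order of $G_j$. When $j$ is reset, all coordinates with a larger gap already have their true values. The points before and after this step are therefore at distance at most $d(z^{[G_j]},\theta)<G_j$ from $\theta$. They differ only in coordinate $j$, and by the definition of $G_j$ they cannot form a pivot. So no step changes $Q$. ∎

### A.2 Proof of Lemma 5

**First inequality.** Let $(z,z')$ be a pivot for $i$ within $\rho$ of $x$, and put $t=\gamma\vee\frac32\rho$. For $s>t$,

$$
d(z^{[s]},\theta)\le d(z,x)+d(x^{[s]},\theta)\le\rho+s/3<s,
$$

and the same holds for $z'$. Lemma 4 gives $Q(z^{[t]})=Q(z)\ne Q(z')=Q(z'^{[t]})$. Coordinate $i$ was therefore not reset, which means that $G_i\le t$. Now let $\rho\downarrow G_i(x)$.

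**Second inequality.** Let $(y,y')$ be a pivot for $i$ within $\rho$ of $\theta$. Put $t=\gamma\vee\frac32\rho$, so that $G_i\le t$. Form $z$ and $z'$ from $y$ and $y'$ by replacing coordinate $j$ with $x_j$ whenever $G_j>t$. For $s>t$ we have $d(y^{[s]},\theta)\le\rho<s$. Comparing coordinate by coordinate, we also have

$$
d(z^{[s]},\theta)\le d(y,\theta)+d(x^{[s]},\theta)\le\rho+s/3<s .
$$

Since $z^{[t]}=y^{[t]}$, Lemma 4 gives $Q(z)=Q(y)$. Likewise $Q(z')=Q(y')$, so $(z,z')$ is a pivot for $i$. Moreover,

$$
d(z,x)=d(y^{[t]},x^{[t]})\le\rho+t/3\le t,
$$

and the same holds for $z'$. Hence $G_i(x)\le t$. Now let $\rho\downarrow G_i(\theta)$.

**Faithfulness.** Define $z$ by $z_j=\theta_j$ if $G_j\le\gamma$ and $z_j=x_j$ otherwise. Then $d(z,x)=d(x^{[\gamma]},\theta)\le\gamma/3$, and $d(z^{[s]},\theta)\le s/3$ for $s>\gamma$. Since $z^{[\gamma]}=\theta$, Lemma 4 gives $Q(\theta)=Q(z)\in Q(B(x,\gamma/2))$.

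Next, any $z\in B(x,\gamma/2)$ satisfies $d(z^{[s]},\theta)<\gamma/2+s/3<s$ for all $s\ge\gamma$. So $Q(z)=Q(z^{[\gamma]})$ with $z^{[\gamma]}\in B(\theta,\gamma)$. ∎

### A.3 Proof of Theorem 1

Let $\gamma_r=G_{(\lambda_{r+1}+1)}\vee\varepsilon$ and $\kappa=4/(9\alpha)$. View the samples of every arm as drawn in advance, and define

$$
W_j:=\max_{r\in[R]}\sqrt{n_r}\;d_j(\widehat\theta_{j,n_r},\theta_j),\qquad\mathcal E:=\Big\{\|W\|_q\le\tfrac\kappa3\sqrt{\widetilde T}\Big\}.
$$

Since $n_r\gamma_r^2\ge\widetilde T$, we have $d_j(\widehat\theta_{j,n_r},\theta_j)\le W_j\gamma_r/\sqrt{\widetilde T}$.

Suppose that $x_j=\widehat\theta_{j,n_{r(j)}}$ for some rounds $r(j)$. Then, on $\mathcal E$,

$$
\kappa\gamma_{r(j)}\le G_j\vee\gamma\ \text{ for all } j\quad\Longrightarrow\quad x\text{ is }\gamma\text{-accurate}. \tag{2}
$$

Indeed, for $s\ge\gamma$, each coordinate with $G_j\le s$ has error at most $W_js/(\kappa\sqrt{\widetilde T})$. Taking the $\ell_q$ norm gives $d(x^{[s]},\theta)\le s/3$.

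**Step 1: on $\mathcal E$, every $j\in A_r\setminus A_{r+1}$ satisfies $G_j\vee\varepsilon\ge\kappa\gamma_r$.**

We use induction on $r$. The claim is trivial if $\kappa\gamma_r\le\varepsilon$. Otherwise put $\gamma=\kappa\gamma_r>\varepsilon$, and note that $\gamma_r=G_{(\lambda_{r+1}+1)}$.

Let $x$ be the estimate in round $r$. The active arms satisfy the premise of (2) by the choice of $\gamma$. The arms discarded earlier satisfy it by the induction hypothesis. So $x$ is $\gamma$-accurate.

The set $A_{r+1}\cup\{j\}$ has $\lambda_{r+1}+1$ elements, so it contains an arm $i$ with $G_i\ge\gamma_r>\gamma$. The first inequality of Lemma 5 gives $G_i(x)\ge\frac23\gamma_r$. The elimination rule gives $\widehat G_j(x)\ge\widehat G_i(x)$, and hence

$$
G_j(x)\ge\frac{2\gamma_r}{3\alpha}=\frac32\gamma .
$$

The second inequality of Lemma 5 now gives $G_j\ge\gamma$, as claimed.

**Step 2: on $\mathcal E$, the output is $\varepsilon$-faithful.**

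Since $\lambda_{R+1}=0$, every arm is discarded in some round. By Step 1, $\widehat x$ satisfies the premise of (2) with $\gamma=\varepsilon$. It is thus $\varepsilon$-accurate, and Lemma 5 applies.

**Step 3: the probability of $\mathcal E$.**

By (1), $\mathbb P(W_j>u)\le C_0Re^{-u^2/(2\sigma^2)}$. Note that $(\kappa/3)^2=16/(729\alpha^2)$. For $q=\infty$, a union bound over the arms gives the result, because $729/8<92$.

For $q=2$, we have

$$
\mathbb E\,e^{W_j^2/(4\sigma^2)}\le\int_0^\infty\min(1,C_0Rt^{-2})\,dt=2\sqrt{C_0R}.
$$

The $W_j$ are independent, so Markov's inequality gives

$$
\mathbb P(\mathcal E^c)\le(4C_0R)^{K/2}\exp\Big(-\frac{4\widetilde T}{729\alpha^2\sigma^2}\Big).
$$

The result follows because $729/4<183$. ∎

### A.4 Proof of Corollary 1

For PGE-SR, the total number of samples is $\sum_rn_r\le T$. We have $\lambda_{r+1}+1=\lambda_r$ and $(G_{(i)}\vee\varepsilon)^2\ge i/H(\theta,\varepsilon)$, which gives the first bound on $\widetilde T$.

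For PGE-SH, each round uses at most $T/R$ samples. Also $n_r\ge T/(2R\lambda_r)$ and $\lambda_r\le2(\lambda_{r+1}+1)$, which gives the second bound.

For the last statement, take $\varepsilon=G_{(1)}$. ∎

## B ANALYSIS OF PIVOTAL SUBSPACE ELIMINATION

We repeatedly use that $B(x,\rho)\subseteq B(x',\rho')$ implies $L(x',\rho')\subseteq L(x,\rho)$.

### B.1 Proof of Lemma 2

Let $y,y'\in B(x,\rho)$ with $y'-y=\sum_{l\le p}u_lc_l^\top$ and all $u_l\in L(x,\rho)$. The segment $[y,y']$ is a compact subset of the open ball. Cut it into $n$ equal pieces, and cross each piece by the $p$ successive steps $u_lc_l^\top/n$. For large $n$, every intermediate point lies in the ball, so no step changes $Q$. Hence $Q(y)=Q(y')$.

This shows that $L(x,\rho)$ is closed under linear combinations. Writing a difference $y'-y$ column by column gives the second claim. ∎

### B.2 Proof of Lemma 3

**The design.** Let the columns of $V\in\mathbb R^{h\times n}$ form a basis of $L^\perp$. For a probability vector $w$, let $F=F(w)=\sum_iw_ia_ia_i^\top$. Where $F$ is invertible, define

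$$
\Phi(w)=-\log\det(V^\top F^{-1}V)+\frac nh\log\det F .
$$

The first term is bounded above, because $F$ is bounded. The second tends to $-\infty$ as $F$ becomes singular. So $\Phi$ has a maximizer $w$. At this maximizer, let

$$
P=F^{-1}V(V^\top F^{-1}V)^{-1}V^\top F^{-1}.
$$

Then $PFP=P$, $\operatorname{tr}(PF)=n$ and $V^\top P=V^\top F^{-1}$.

The partial derivatives of $\Phi$ are $\partial_i\Phi=a_i^\top Pa_i+\frac nha_i^\top F^{-1}a_i$, and $\sum_iw_i\partial_i\Phi=2n$. Moving from $w$ toward the $i$-th vertex of the simplex cannot increase $\Phi$, so $\partial_i\Phi\le2n$. In particular, $a_i^\top Pa_i\le2n$ for every $i$.

By Carathéodory's theorem, we may replace $w$ by a vector with the same $F$ and at most $h(h+1)/2+1\le m/2$ nonzero entries. Sample arm $i$ exactly $m_i=\lceil mw_i/2\rceil$ times. The total is at most $m$.

**The estimator.** Below, sums run over the support of $w$. Let $\bar X_i$ be the empirical mean of arm $i$, and put $z=F^{-1}\sum_iw_ia_i\bar X_i^\top$. Then

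$$
z-\theta=F^{-1}\xi,\qquad\xi=\sum_iw_ia_i(\bar X_i-\theta^\top a_i)^\top .
$$

Since $V^\top(F^{-1}-P)=0$, we have $z-\theta\equiv P\xi\pmod L$, and so $d_L(z,\theta)\le\|P\xi\|$. Each entry of $a_j^\top P\xi$ is centered and subgaussian with variance proxy

$$
\sigma^2\sum_i\frac{w_i^2(a_j^\top Pa_i)^2}{m_i}\le\frac{2\sigma^2}m\,a_j^\top PFPa_j\le\frac{4\sigma^2n}m .
$$

A union bound over the $KD$ entries concludes. ∎

### B.3 Proof of Theorem 2

Write $H=H_{\rm lin}(\theta,\varepsilon)$, which is positive because $Q$ is not constant. Let $\lambda_r=h/4^{r-1}$ and $\gamma_r=\sqrt{\lambda_r/H}$. Then $\gamma_{r+1}=\gamma_r/2$. Also $\gamma_1\ge\varepsilon$, because $H\le h/\varepsilon^2$.

**Step 1: the good event.**

We first check that $L_{r+1}$ has codimension at most $\lambda_{r+1}$. If $\rho_r=0$, then $L_{r+1}=\mathbb R^h$. Otherwise $L(x_r,\rho_r)$ is the intersection of the nested subspaces $L(x_r,\rho)$ for $\rho<\rho_r$. It therefore equals one of them, and each has codimension at most $\lambda_{r+1}$.

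Since $\lambda_{R+1}<1$, we have $L_{R+1}=\mathbb R^h$. We may thus continue the algorithm for all $r>R$. It then draws no samples, and $x_r=x_R$.

Let $\mathcal E$ be the event that $d_{L_r}(z_r,\theta)\le\gamma_r/24$ for all $r$. This condition is automatic when $L_r=\mathbb R^h$. Applying Lemma 3 conditionally on the past in each of the other rounds gives

$$
\mathbb P(\mathcal E^c)\le2KDR\exp\Big(-\frac{m}{8\cdot24^2\,\sigma^2H}\Big),
$$

which is the announced bound. Assume from now on that $\mathcal E$ holds.

Choose $y_r\equiv x_r\pmod{L_r}$ with $\|y_r-\theta\|\le\gamma_r/24$. Since $L_r\subseteq L_{r+1}$,

$$
\|x_{r+1}-x_r\|=d_{L_{r+1}}(x_r,z_{r+1})\le\frac{\gamma_r}{24}+\frac{\gamma_{r+1}}{24}=\frac{\gamma_{r+1}}8 . \tag{3}
$$

**Step 2: an invariant.**

We show that every $r$ with $\gamma_r\ge\varepsilon$ satisfies:

- (a) $L_r\subseteq L(\theta,5\gamma_r/6)$;
- (b) $Q(x_r+u)=Q(y_r+u)$ whenever $\|u\|<5\gamma_r/8$.

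Both hold for $r=1$, since $L_1=\{0\}$ and $y_1=x_1$. Assume that they hold for $r$, and that $\gamma:=\gamma_{r+1}\ge\varepsilon$.

Put $\rho=11\gamma/12$. As $\|y_r-\theta\|\le\gamma/12$, we have

$$
B(\theta,5\gamma/6)\subseteq B(y_r,\rho)\subseteq B(\theta,\gamma).
$$

Since $\rho<5\gamma_r/8$, property (b) gives $L(x_r,\rho)=L(y_r,\rho)$. Therefore

$$
L(\theta,\gamma)\subseteq L(x_r,\rho)\subseteq L(\theta,5\gamma/6).
$$

The first inclusion gives $N_{\rm lin}(x_r,\rho)\le H\gamma^2=\lambda_{r+1}$, so $\rho_r\ge\rho$. The second then gives $L(x_r,\rho_r)\subseteq L(\theta,5\gamma/6)$. By (a), this last subspace also contains $L_r$. This proves (a) for $r+1$.

Now let $v=x_{r+1}-x_r$ and $\|u\|<5\gamma/8$. By (3), $\|u+v\|<3\gamma/4<5\gamma_r/8$, so (b) gives

$$
Q(x_{r+1}+u)=Q(y_r+v+u).
$$

The point $y_r+v+u$ is at distance less than $\gamma/12+3\gamma/4=5\gamma/6$ from $\theta$. The point $y_{r+1}+u$ is at distance less than $\gamma/24+5\gamma/8<5\gamma/6$. These two points are congruent modulo $L_{r+1}$, because

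$$
y_r+v\equiv x_r+v=x_{r+1}\equiv y_{r+1}.
$$

By (a) for $r+1$ and Lemma 2, they have the same answer. This proves (b) for $r+1$.

**Step 3: conclusion.**

Let $r$ be the last index with $\gamma_r\ge\varepsilon$, so that $\gamma_r<2\varepsilon$. Put $v=\widehat x-x_r$ and $y=y_r+v$. Summing (3) over the later rounds gives $\|v\|\le\gamma_r/8$. Hence $\|y-\theta\|\le\gamma_r/6<\varepsilon/3$.

If $\|u\|<\varepsilon/2$, then $\|u+v\|<5\gamma_r/8$, and (b) gives $Q(\widehat x+u)=Q(y+u)$. So $Q(B(\widehat x,\varepsilon/2))=Q(B(y,\varepsilon/2))$. Since $\theta\in B(y,\varepsilon/2)\subseteq B(\theta,\varepsilon)$, the output is $\varepsilon$-faithful. ∎

## C LOWER BOUND

We use two known facts.

The first follows from the Bretagnolle–Huber inequality and the divergence decomposition (Lattimore and Szepesvári, 2020, Theorem 14.2 and Lemma 15.1). Suppose that two of our Gaussian instances $\theta^0,\theta^1$ differ by a shift $t\mathbf 1$ of arm $i$, and let $T_i$ be the number of samples of that arm. Then every event $A$ satisfies

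$$
\mathbb P_{\theta^0}(A^c)\vee\mathbb P_{\theta^1}(A)\ge\frac14\exp\Big(-\frac{t^2\,\mathbb E_{\theta^0}[T_i]}{2\sigma^2}\Big). \tag{4}
$$

The second is the theorem of Chvátal and Lovász (1974). Every finite directed graph without loops has a vertex set $J$ that contains no arc and from which every vertex can be reached in at most two steps.

*Proof of Theorem 3.* Write $H=H(\theta,\varepsilon)$. Choose $\rho\ge\varepsilon$ such that $I=\{i:G_i<\rho\}$ has at least $H\rho^2/2$ elements. The quantities $M(i,j)$ and $g_i$ are $2$-Lipschitz functions of the instance. Unless stated otherwise, they are evaluated at $\theta$.

**Step 1: choosing the arms to raise.**

Let $U=\{j:|g_j|\le2\rho\}$. Each $i\in I$ has a pivot within $\rho$ of $\theta$, and some arm $j$ changes label across this pivot. Then $j\in U$. If $j\ne i$, the only term of $g_j$ that changes is $M(j,i)$. It is negative at one end of the pivot, so $M(j,i)\le2\rho$ at $\theta$.

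For distinct $j,j'\in U$, draw an arc $j\to j'$ when $M(j,j')\le2\rho$. Let $J\subseteq U$ be given by the Chvátal–Lovász theorem. Each $i\in I\setminus J$ is then reached from $J$ in at most three steps, each with $M\le2\rho$. By subadditivity, there is $j(i)\in J$ with $M(j(i),i)\le6\rho$.

**Step 2: the instances.**

Form $\theta^0$ by adding $4\rho\mathbf 1$ to every arm of $J$. Let $j\in J$. At $\theta^0$ we have $M(j,l)\ge-2\rho+4\rho$ for $l\notin J$. We also have $M(j,l)>2\rho$ for $l\in J\setminus\{j\}$, since $J$ contains no arc. So $g_j(\theta^0)\ge2\rho$, and every answer in $Q(B(\theta^0,\rho))$ contains $J$.

For $i\in I$, form $\theta^i$ from $\theta^0$ by moving arm $i$ alone.

- If $i\in J$, subtract $8\rho\mathbf 1$. Then $g_i(\theta^i)\le g_i(\theta)-4\rho\le-2\rho$.
- If $i\notin J$, add $12\rho\mathbf 1$. Then $g_{j(i)}(\theta^i)\le6\rho+4\rho-12\rho=-2\rho$.

In both cases, no answer in $Q(B(\theta^i,\rho))$ contains $J$.

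**Step 3: change of measure.**

Some $i\in I$ has $\mathbb E_{\theta^0}[T_i]\le T/|I|\le2T/(H\rho^2)$. Apply (4) to $\theta^0$ and $\theta^i$, with $A=\{J\subseteq\widehat S\}$ and $|t|\le12\rho$. This gives the claimed probability bound for some $\theta'\in\{\theta^0,\theta^i\}$.

By construction, $d(\theta',\theta)\le12\rho$. For $s\ge\rho$, it follows that $N(\theta',s)\le N(\theta,13s)\le169Hs^2$. Hence $H(\theta',\rho)\le169H$. ∎

## D TECHNICAL LEMMAS

### D.1 Proof of Proposition 1

The function $G_i$ is an infimum of $1$-Lipschitz functions, so it is $1$-Lipschitz. If moving coordinate $i$ of $x$ by less than $G_i(x)$ changed $Q$, the two points would form a pivot contradicting the definition of $G_i(x)$.

Let $f$ be any function as in the statement, and let $(y,y')$ be a pivot for $i$ within $\rho$ of $x$. The restriction of $Q$ to the segment $[y,y']$ is not constant, so it fails to be locally constant at some point $z$. Then $f(z)=0$. By convexity $d(x,z)\le\rho$, so $f(x)\le\rho$. Taking the infimum over pivots gives $f(x)\le G_i(x)$. ∎

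### D.2 Proof of Lemma 1

**Lower bound.** Let $(y,y')$ be a pivot for $i$ within $\rho$ of $\theta$. After exchanging $y$ and $y'$ if necessary, some arm $j$ is dominated in $y$ but not in $y'$. In particular, $|g_j|\le2\rho$. If $j=i$, then $\Delta_i\le|g_i|\le2\rho$.

If $j\ne i$, then $i$ is the only arm that dominates $j$ in $y$. By transitivity, no arm dominates $i$ in $y$. At $\theta$ we therefore have $g_i\ge-2\rho$ and $M(j,i)\le2\rho$. If $g_i<0$, then $\Delta_i\le2\rho$. Otherwise $\Delta_i\le M(j,i)^++(-g_j)^+\le4\rho$.

**Upper bound.** Let $\rho>\Delta_i/2$. We exhibit a pivot for $i$ within $\rho$ of $\theta$.

Suppose first that $|g_i|<2\rho$. Add $(g_i/2)\mathbf 1$ to every other arm, and add $\pm\rho\mathbf 1$ to arm $i$. The new value of $g_i$ is $g_i/2\pm\rho$, which takes both signs.

Otherwise, some $j\ne i$ has $M(j,i)^++(-g_j)^+<2\rho$. Choose $s$ with

$$
(-g_j)^+-\rho<s<\rho-M(j,i)^+ .
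$$

Add $s\mathbf 1$ to arm $j$ and subtract $\rho\mathbf 1$ from every other arm. Then $j$ is Pareto optimal, since $g_j+s+\rho>0$. Moving arm $i$ to $\theta_i+\rho\mathbf 1$ makes it dominate $j$, since $M(j,i)+s-\rho<0$. ∎

### D.3 Proof of Lemma 6

Let $b$ be the first move leading to leaf $i$. All minimax values are $1$-Lipschitz functions of the instance.

**Lower bound.** Take a pivot for $i$ within $\rho$ of $\theta$, and let the value $t$ of leaf $i$ range over the interval $I$ between its two values. Going up from $i$ to $b$, each node takes a maximum or a minimum with a constant. By induction along the path, the value $f(t)$ of $b$ is either constant, or the projection of $t$ onto an interval $I'$ on which every one of these steps is the identity.

Let $v$ be the largest value among the other first moves. Since $Q$ changes on $I$, the function $f$ is not constant there, and $v\in f(I)=I\cap I'$. At $t=v$, every node on the path from the root to $i$ has value $v$, and two first moves tie for the best value. This instance is within $\rho$ of $\theta$, so $\delta_i\le2\rho$.

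**Upper bound.** Let $\rho>\delta_i$, and let $v$ now be the value of the root at $\theta$. Consider the subtrees that leave the path from $b$ to $i$. Lower their leaves by $2\rho$ if they hang from a max node, and raise them by $2\rho$ if they hang from a min node. Their values are then below $v-\rho$ and above $v+\rho$, respectively.

If leaf $i$ now has a value $t\in[v-\rho,v+\rho]$, then $b$ has value $t$. The best of the other first moves has its value in $[v-\delta_i,v]$. So the choices $t=v\pm\rho$ form a pivot within $2\rho$ of $\theta$. ∎
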